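\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newenvironment{pf}{\par\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}

\begin{document}
\title{How smooth can a rational pricing rule be? Random FBSDEs affine in $Z$, representing fields and the critical exponent $1/\kappa$.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the spatial smoothness of the representing (decoupling) field of finite horizon, fully coupled forward-backward stochastic differential equations (FBSDEs) whose random data are smooth, have bounded derivatives and are affine in $Z$. Suppose that the field is Lipschitz, and that the product $\kappa$ of its Lipschitz bound and the Lipschitz bound of the diffusion coefficient in $Z$ is less than one. Then the field has H\"older smoothness of every order $r<1/\kappa$, in all dimensions. This is optimal, endpoint included: for each $\kappa\in(0,1)$ there is a scalar system, with linear dynamics and a real analytic terminal field, whose representing field at time zero has smoothness $1/\kappa$ on no interval. Moreover, a positive multiple of any function of smoothness $r>1/\kappa$ occurs as the field at time zero of a scalar system with smooth data. This remains true in the infinite horizon class of Kartala, Englezos and Yannacopoulos, with an arbitrarily wide range of discount rates. On either horizon the field may lack a third derivative when $\kappa>1/3$, and a semimartingale decomposition when $\kappa>1/2$.
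\end{abstract}

\section{Introduction}

In a future expectations model the fundamentals $X$ of an economy run forward from their present value, while the asset prices $Y$ are determined backward from what the agents anticipate. When the model is well-posed, the two are tied by a relation $Y(t)=v(t,X(t))$. The random field $v$ is the \emph{pricing rule} of the economy. In the theory of forward-backward stochastic differential equations (FBSDEs) it is called the \emph{representing}, or decoupling, field. Its first derivative measures the response of prices to the fundamentals. Higher derivatives are needed as soon as one expands the rule around an equilibrium or describes it by a differential equation.

Kartala, Englezos and Yannacopoulos \cite{KEY} proved that a class of infinite horizon FBSDEs with random coefficients is uniquely solvable, with Lipschitz dependence on the initial state. Their solvability theorem lets the diffusion coefficient $\sigma$ depend on the martingale integrand $Z$, with a Lipschitz constant written $\sqrt{k_5}$. Their study of the backward stochastic partial differential equation (BSPDE) for $v$ is confined to $k_5=0$, and it assumes further regularity. A classical solution must be three times differentiable in space, and a stochastic viscosity solution must be a semimartingale in time \cite[Definition 4.1]{KEY}. We ask how far Lipschitz dependence improves when the coefficients are smooth, and whether these two requirements can be met when $k_5>0$.

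For coefficients that are affine in $Z$, the answer on a finite horizon depends on a single number. Let $v$ be $L$-Lipschitz and suppose that $\kappa\triangleq L\sqrt{k_5}<1$. We prove that, for $r>1$,
\begin{center}
\emph{smooth data guarantee that $v$ has H\"older smoothness $r$ if and only if $r\kappa<1$.}
\end{center}
The dimensions, the length of the horizon and the other Lipschitz constants play no role. In particular, three continuous derivatives are guaranteed exactly when $\kappa<1/3$. Beyond the critical exponent, every sufficiently small function of one variable is a pricing rule. Some structure in $Z$ is necessary: if $\sigma$ may be nonlinear in $Z$, then every $C^1$ function whose derivative is small and uniformly continuous is a pricing rule, however small $\kappa>0$ is.

The exponent arises as follows. The linearized system can be solved in $L^p$ for $1+\kappa<p<1+1/\kappa$. If the first variation lies in $L^p$, then a Taylor remainder of order $r$ lies in $L^{p/r}$. So $r$ is limited by the ratio of the two endpoints, which is $1/\kappa$. In the other direction, we use Brownian local time to build an explicitly solvable system that converts a terminal function $g$ into the pricing rule $\Lambda^{-1/\kappa}g(\Lambda x)$, for any prescribed $\Lambda\geq1$.

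The construction carries over to the infinite horizon systems of \cite{KEY}, however wide the range of admissible discount rates is required to be. It also gives representing fields that are not semimartingales at any point $x$. Thus neither regularity requirement of \cite{KEY} follows from their solvability hypothesis together with smoothness of the coefficients.
\smallskip

\emph{Preview.} Section \ref{sec:pre} fixes the setting. Section \ref{sec:pos} proves smoothness below the critical exponent (Theorem \ref{thm:pos}). Section \ref{sec:neg} realizes prescribed pricing rules (Theorem \ref{thm:univ}) and proves failure at the critical exponent itself (Theorem \ref{thm:end}). Section \ref{sec:inf} treats the infinite horizon and the semimartingale property.
\smallskip

\emph{Literature review.} The contraction method for coupled FBSDEs goes back to Antonelli \cite{An} and Pardoux and Tang \cite{PT}, and was taken to the infinite horizon by Yin \cite{Yin} and in \cite{KEY}. Lipschitz decoupling fields for random coefficients were developed by Zhang \cite{Zh}, Ma, Yin and Zhang \cite{MYZ}, Ma, Wu, Zhang and Zhang \cite{MWZZ}, and Fromm and Imkeller \cite{FI}. The last paper works under the condition $\kappa<1$ and obtains first order weak differentiability. Estimates in $L^p$ under a $p$-dependent smallness condition on $\kappa$ can be found in \cite{MWZZ} and Yong \cite{Yo}.

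For deterministic coefficients, smooth representing functions come from the four-step-scheme of Ma, Protter and Yong \cite{MPY}. The closest work on higher derivatives is that of Fromm \cite{Fr}. In its Markovian setting, a sufficiently regular field with two derivatives automatically has all the derivatives that the data permit. Our examples rule out such a bootstrap for random coefficients, from any finite order. When the forward equation is uncoupled, the regularity of degenerate semilinear BSPDEs was studied by Tang \cite{Ta} and Du and Zhang \cite{DZ}. Schauder estimates for nondegenerate BSPDEs are given by Tang and Wei \cite{TW} and Li, Tang and Ye \cite{LTY}. We know of no earlier result in which the strength of the coupling fixes a finite order of smoothness.

Several ideas are borrowed from elsewhere. The range of $p$ comes from Burkholder's sharp martingale inequality \cite{Bu,Wa}, and the same interval governs Beltrami operators \cite{AIS}. Obtaining smoothness from contractions on a scale of spaces is familiar for invariant manifolds \cite{VG}. Our basic example uses martingales of Az\'ema--Yor type \cite{AY}, and is a continuous relative of Burkholder's extremal martingales and of the laminates in \cite{BSV}.

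\section{Random FBSDEs And Representing Fields: Mathematical Preliminaries}\label{sec:pre}

\subsection{Notation and two classical results}

Let $W$ be a $d$-dimensional Brownian motion and $\mathbb F=\{\F(t)\}$ its augmented filtration. We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The space $\Bb^p[t,t']$ consists of the progressively measurable triplets $\Theta=(X,Y,Z)$ with values in $\R^n\times\R^m\times\R^{m\times d}$, with $X,Y$ continuous, such that
\[
\|\Theta\|_{(p)}\triangleq\Big\|\sup_{[t,t']}\big(|X|+|Y|\big)+\Big(\int_t^{t'}|Z|^2ds\Big)^{1/2}\Big\|_p<\infty .
\]

For $r>1$ write $r=j+\alpha$, with $j$ an integer and $0<\alpha\leq1$. The class $\Cc^r$ consists of the $C^j$ maps whose derivatives of orders $1,\dots,j$ are bounded and whose $j$-th derivative is globally $\alpha$-H\"older. The sum of these bounds and the H\"older constant is denoted by $[\,\cdot\,]_r$. The map itself may be unbounded. A random field is \emph{uniformly $\Cc^r$} if this seminorm, taken in the state variables, has a bound independent of $(t,\omega)$. It is \emph{uniformly smooth} if this holds for every $r$. Finally, $\Delta_hg(x)\triangleq g(x+h)-g(x)$, and $\Delta_h^k$ is the $k$-th iterate.

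We use Burkholder's inequality in the vector-valued, continuous time form of Wang \cite{Wa}.

\begin{proposition}\label{prop:burk}
Let $1<p<\infty$ and $\beta_p\triangleq\max\{p-1,(p-1)^{-1}\}$. Let $M(s)=M(t)+\int_t^sZ\,dW$ be an $\R^m$-valued martingale on $[t,t']$, and let $S$ be a progressively measurable $\R^{n\times d}$-valued process with $|S|\leq|Z|$. Then
$\big\|\int_t^{t'}S\,dW\big\|_p\leq\beta_p\|M(t')\|_p$.
\end{proposition}

We also need the description of smoothness by differences.

\begin{proposition}\label{prop:diff}
If $g$ is $L$-Lipschitz on $\R^n$ and $|\Delta_h^{j+1}g(x)|\leq C_0|h|^r$ for all $x,h$, then $g\in\Cc^r$ and $[g]_r\leq C(C_0+L)$, where $C$ depends only on $r$ and the dimensions.
\end{proposition}

For $\alpha<1$ this is the characterization of H\"older spaces in \cite[Sections 2.5.7 and 2.5.12]{Tr}, applied to the bounded difference between $g$ and a mollification of $g$. For $\alpha=1$, letting $h\to0$ bounds all distributional derivatives of order $j+1$, and interpolation bounds the intermediate ones.

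\subsection{Definitions and assumptions}

On a finite horizon $[0,T]$ we consider the system
\begin{equation}\label{eq:sys}
\begin{aligned}
dX(s)&=b\big(s,\Theta(s)\big)ds+\sigma\big(s,\Theta(s)\big)dW(s), & X(t)&=\xi,\\
dY(s)&=-f\big(s,\Theta(s)\big)ds+Z(s)dW(s), & Y(T)&=\Phi\big(X(T)\big).
\end{aligned}
\end{equation}

\begin{definition}
An \emph{$L$-Lipschitz representing field} is a family of $\F(t)$-measurable random maps $v(t,\cdot):\R^n\to\R^m$, each almost surely $L$-Lipschitz, with $v(T,\cdot)=\Phi$ and with the following property. For every $t$ and every $\xi\in L^2(\F(t))$, the system \eqref{eq:sys} has a solution in $\Bb^2[t,T]$ such that $Y(s)=v(s,X(s))$ almost surely, for each $s\in[t,T]$.
\end{definition}

\begin{hypothesis}\label{hyp}
We impose three conditions on \eqref{eq:sys}.

(H1) The fields $b,\sigma,f$ are progressively measurable and $K$-Lipschitz in $(x,y,z)$, and their values at the origin are square integrable on $[0,T]\times\Omega$. The field $\Phi$ is $\F(T)$-measurable, with $\Phi(0)\in L^2$. Moreover, $\sigma$ is $\sqrt{k_5}$-Lipschitz in $z$.

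(H2) There is an $L$-Lipschitz representing field $v$, and $\kappa\triangleq L\sqrt{k_5}<1$.

(H3) Each $\varphi\in\{b,\sigma,f\}$ is affine in $z$, in the sense that $\varphi(t,x,y,z)=\varphi^0(t,x,y)+\varphi^1(t)z$ for a random linear map $\varphi^1(t)$.
\end{hypothesis}

We put $1/\kappa=\infty$ when $\kappa=0$. Condition (H3) holds for the expectations models of \cite[Section 2]{KEY}, whose coefficients do not involve $z$.

\begin{remark}
The inequality $\kappa<1$ is built into Hypothesis 3.1 of \cite{KEY}. In the notation of the proof of Theorem 3.7 there, put $L^2=c_1/(\rho_1\bar\lambda_1)$. For the difference $\delta\Theta$ of two solutions, the drift of $e^{\lambda s}(|\delta Y|^2-L^2|\delta X|^2)$ is at least $e^{\lambda s}$ times
\[
\big[\bar\lambda_2-L^2(k_1\epsilon_1^{-1}+k_4)\big]|\delta Y|^2+\big[1-c_2\rho_2^{-1}-L^2(k_2\epsilon_2^{-1}+k_5)\big]|\delta Z|^2 .
\]
Their condition (H5) makes both brackets positive. Hence $k_5L^2<1$ and $|\delta Y|\leq L|\delta X|$. This remark is not used in the proofs below.
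\end{remark}

\section{Solvability In $L^p$ And Smoothness Below The Critical Exponent}\label{sec:pos}

\subsection{Estimates on a short interval}

For a system of the form \eqref{eq:sys} on an interval $[t,t']$, we measure the data by
\[
I_p\triangleq\Big\||\xi|+|\Phi(0)|+\int_t^{t'}\big(|b(s,0)|+|f(s,0)|\big)ds+\Big(\int_t^{t'}|\sigma(s,0)|^2ds\Big)^{1/2}\Big\|_p .
\]

\begin{lemma}\label{lem:short}
Assume the measurability and Lipschitz conditions of (H1), let $\Phi$ be $L$-Lipschitz, and let $1+\kappa<p<1+1/\kappa$, where $\kappa=L\sqrt{k_5}<1$. There are $T_0,C>0$, depending only on $p,K,L,k_5$, with the following property. If $t'-t\leq T_0$ and $I_p<\infty$, then the system has a unique solution in $\Bb^p[t,t']$, and $\|\Theta\|_{(p)}\leq CI_p$.
\end{lemma}

\begin{pf}
Given $\zeta\in L^p(\F(t'))$, write $M(s)\triangleq E[\zeta|\F(s)]=M(t)+\int_t^sZ\,dW$. With this $Z$, solve the forward system
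\[
X(s)=\xi+\int_t^sb(u,\Theta)du+\int_t^s\sigma(u,\Theta)dW,\qquad Y(s)=M(s)-\int_t^sf(u,\Theta)du,
\]
and put $\Gamma(\zeta)\triangleq\Phi(X(t'))+\int_t^{t'}f(u,\Theta)du$. The solutions in $\Bb^p$ correspond exactly to the fixed points of $\Gamma$.

For small $T_0$, the Doob and Burkholder--Davis--Gundy inequalities show that the forward system is uniquely solvable in $\Bb^p$. They also give $\|\Theta\|_{(p)}\leq CI_p$ when $\zeta=0$, and $\|\delta\Theta\|_{(p)}\leq C\|\delta\zeta\|_p$ for the differences produced by two choices of $\zeta$.

Split $\delta\sigma=S+S'$, where $|S|\leq\sqrt{k_5}|\delta Z|$ and $|S'|\leq K(|\delta X|+|\delta Y|)$. Proposition \ref{prop:burk} gives $\|\int S\,dW\|_p\leq\beta_p\sqrt{k_5}\|\delta\zeta\|_p$. Each of $\int S'dW$, $\int\delta b\,du$ and $\int\delta f\,du$ has $L^p$ norm at most $C\sqrt{T_0}\|\delta\zeta\|_p$. Therefore
\[
\|\delta\Gamma\|_p\leq\big(\beta_p\kappa+C\sqrt{T_0}\big)\|\delta\zeta\|_p .
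\]
The assumption on $p$ says precisely that $\beta_p\kappa<1$, so $\Gamma$ is a contraction for small $T_0$. The estimate follows from $\|\Gamma(0)\|_p\leq CI_p$.
\end{pf}

\begin{remark}\label{rem:stab}
We shall use three consequences of the lemma.

(a) \emph{Stability.} Let $\Theta\in\Bb^p$ be a solution, and let $\hat\Theta\in\Bb^p$ solve the same system up to additive errors $e_\xi,e_\Phi,e_b,e_\sigma,e_f$. Then $\hat\Theta-\Theta$ solves the system with coefficients $\theta\mapsto\varphi(s,\Theta(s)+\theta)-\varphi(s,\Theta(s))+e_\varphi(s)$, and with the analogous terminal field. Hence $\|\hat\Theta-\Theta\|_{(p)}\leq CI_p$, where $I_p$ is now formed from the errors.

(b) \emph{Conditioning.} These estimates hold with the same constants under $P(\cdot|A)$, for any $A\in\F(t)$ of positive probability. To see this, multiply the data and the solution by $\one_A$.

(c) \emph{Uniqueness.} Assume (H1) and (H2), and apply the lemma with $p=2$ on consecutive short intervals. Backward induction shows that every solution in $\Bb^2[t,T]$ satisfies $Y(s)=v(s,X(s))$. Forward induction then shows that this solution is unique.
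\end{remark}

\subsection{Smoothness of the representing field}

The next lemma is a form of Taylor's theorem that holds for all values of the increment.

\begin{lemma}\label{lem:taylor}
Let $\varphi\in\Cc^r$, $r=j+\alpha$, and $\theta(h)=\sum_{i=0}^jh^i\theta_i$. Let $\varphi_0,\dots,\varphi_j$ be the Taylor coefficients of $\varphi(\theta(h))$ at $h=0$. Put $N_0\triangleq0$ and $N_i\triangleq\max_{1\leq l\leq i}|\theta_l|^{1/l}$. Then, for $1\leq i\leq j$,
\[
\varphi_i=D\varphi(\theta_0)\theta_i+R_i^\varphi,\qquad|R_i^\varphi|\leq C[\varphi]_rN_{i-1}^i,
\]
where $R_i^\varphi$ depends only on $\theta_0,\dots,\theta_{i-1}$. Furthermore,
\[
\Big|\varphi(\theta(h))-\sum_{i=0}^jh^i\varphi_i\Big|\leq C[\varphi]_r\big(N_j|h|\big)^r,\qquad\forall\ h\in\R .
\]
\end{lemma}

\begin{pf}
By the chain rule, $R_i^\varphi$ is a linear combination of terms $D^k\varphi(\theta_0)(\theta_{l_1},\dots,\theta_{l_k})$, with $k\geq2$ and with positive indices summing to $i$. This proves the first assertion.

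The second is trivial if $N_j=0$. Otherwise, replace $\theta_l$ by $N_j^{-l}\theta_l$ and $h$ by $N_jh$, so that $N_j=1$. On $[-1,1]$ the $j$-th derivative of $\varphi\circ\theta$ is $\alpha$-H\"older with constant $C[\varphi]_r$, and Taylor's theorem applies. For $|h|>1$, both $|\varphi(\theta(h))-\varphi_0|$ and $|\sum_{i\geq1}h^i\varphi_i|$ are at most $C[\varphi]_r|h|^j\leq C[\varphi]_r|h|^r$.
\end{pf}

\begin{theorem}\label{thm:pos}
Let Hypothesis \ref{hyp} hold, let $1<r<1/\kappa$, and let $b,\sigma,f,\Phi$ be uniformly $\Cc^r$. Then there is a constant $C$ such that $[v(t,\cdot)]_r\leq C$ almost surely, for every $t\in[0,T]$.
\end{theorem}

\begin{pf}
Since $(1+\kappa)r<1+1/\kappa$, we can choose $q\in(1+\kappa,2]$ such that $p\triangleq qr<1+1/\kappa$. The exponents $q$ and $p/i$, $1\leq i\leq j$, all lie in the range of Lemma \ref{lem:short}. Take $T_0$ suitable for all of them. It depends on the data only through $K,L,k_5$.

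By backward induction over finitely many intervals, it suffices to bound $[v(t,\cdot)]_r$ when $0<t'-t\leq T_0$ and $\Psi\triangleq v(t',\cdot)$ is uniformly $\Cc^r$. Note that $\Psi$ is $L$-Lipschitz by (H2). Fix $x\in\R^n$, a unit vector $e$ and an event $A\in\F(t)$ of positive probability, and compute all norms under $P(\cdot|A)$. The constants below do not depend on $t,x,e,A$.

Let $\Theta^h$ be the solution on $[t,t']$ with initial value $x+he$ and terminal field $\Psi$, and put $\Theta_0\triangleq\Theta^0$. For $i=1,\dots,j$ we define $\Theta_i$ recursively, as the solution of the linear system with coefficients
\[
\theta\mapsto D\varphi\big(s,\Theta_0(s)\big)\theta+R_i^\varphi(s),\qquad\varphi=b,\sigma,f,
\]
and terminal field $x'\mapsto D\Psi(X_0(t'))x'+R_i^\Psi$. Its initial value is $e$ if $i=1$, and $0$ otherwise. Here the terms $R_i$ are those of Lemma \ref{lem:taylor}, evaluated along $\Theta_0,\dots,\Theta_{i-1}$. These linear systems have the same constants $K,L,k_5$ as the original one.

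To justify the recursion, put $N_0^*\triangleq0$ and
\[
N_i^*\triangleq\max_{1\leq l\leq i}\ \sup_{[t,t']}\big(|X_l|+|Y_l|\big)^{1/l}.
\]
By (H3), the part of $\varphi$ that is linear in $z$ contributes nothing to $R_i^\varphi$, or to the remainder in Lemma \ref{lem:taylor}. Thus all the terms $R_i$ are bounded by $C(N_{i-1}^*)^i$. If $\|N_{i-1}^*\|_p\leq C$, then the $i$-th system has $I_{p/i}\leq C$. Lemma \ref{lem:short} provides $\Theta_i$ with $\|\Theta_i\|_{(p/i)}\leq C$, and so $\|N_i^*\|_p\leq C$.

The triplet $\hat\Theta^h\triangleq\sum_{i=0}^jh^i\Theta_i$ belongs to $\Bb^q$, and so does $\Theta^h$, because $q\leq2$. By Lemma \ref{lem:taylor}, $\hat\Theta^h$ solves the system for $\Theta^h$ with the correct initial value, and with all other errors bounded by $C(N_j^*|h|)^r$. Stability in $L^q$ gives
\[
\|\Theta^h-\hat\Theta^h\|_{(q)}\leq C|h|^r\|N_j^*\|_p^r\leq C|h|^r,\qquad\forall\ h\in\R .
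\]
Now $Y^h(t)=v(t,x+he)$, whereas $\hat Y^h(t)$ is a polynomial of degree at most $j$ in $h$. A difference of order $j+1$ annihilates this polynomial, and so
\[
E\big[\,|\Delta_{he}^{j+1}v(t,x)|\ \big|\ A\big]\leq C|h|^r .
\]
The random variable inside is $\F(t)$-measurable and $A$ is arbitrary, so it is at most $C|h|^r$ almost surely. By continuity in space, this holds simultaneously for all points and increments. Proposition \ref{prop:diff} completes the proof.
\end{pf}

\section{Prescribed Pricing Rules And Sharpness Of The Exponent}\label{sec:neg}

Throughout this section $n=m=d=1$, $0<\kappa<1$ and $\nu\triangleq1/\kappa$. We take $k_5=1$ and $L=\kappa$. Multiplying $(Y,Z)$ by a constant gives any other pair $(k_5,L)$ with the same $\kappa$, and adding idle coordinates gives examples in any dimensions.

\subsection{Martingale models}

A \emph{martingale model} is a scalar system \eqref{eq:sys} with $b=f=0$ that satisfies (H1) with $k_5=1$ and has a $\kappa$-Lipschitz terminal field. The following fact belongs to the one-dimensional theory of \cite{Zh,MWZZ}. We include a short proof.

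\begin{lemma}\label{lem:scalar}
Every martingale model satisfies (H2) with $L=\kappa$.
\end{lemma}

\begin{pf}
Let $T-t\leq T_0$, and let $\delta\Theta$ be the difference of the solutions given by Lemma \ref{lem:short}, with $p=2$, for two initial values $x>x'$. Let $\tau$ be the first zero of $\delta X$, capped at $T$. Put $A\triangleq\{\delta X(\tau)=0\}$ and $a\triangleq\|\one_A\delta X(T)\|_2$.

Both $\delta X$ and $\delta Y$ are martingales, and $\|\one_A\delta Y(T)\|_2\leq\kappa a$. Since $|\delta\sigma|\leq|\delta Z|+K(|\delta X|+|\delta Y|)$, It\^o's isometry on $[\tau,T]$ gives
\[
a\leq\kappa a+K\sqrt{T_0}\,(1+\kappa)a .
\]
For small $T_0$ this forces $a=0$. Thus $\delta X(T)\geq0$, and
\[
|\delta Y(t)|\leq\kappa E[\delta X(T)|\F(t)]=\kappa(x-x').
\]
So $x\mapsto Y(t)$ has a $\kappa$-Lipschitz version $v(t,\cdot)$. The identity $Y(t)=v(t,\xi)$ holds for finitely valued $\xi$ by uniqueness, and for every $\xi\in L^2(\F(t))$ by stability. Applying it at time $s$ with $\xi=X(s)$ proves (H2) on $[T-T_0,T]$. We now repeat the argument with terminal field $v(T-T_0,\cdot)$ and the same $T_0$, and concatenate the solutions.
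\end{pf}

We call the deterministic function $v(0,\cdot)$ the \emph{rule} of the model. The data of a model are functionals of the Brownian path, so they may be driven by a shifted or rescaled Brownian motion. This gives three operations. In each case the stated rule follows from the uniqueness in Remark \ref{rem:stab}(c).

\emph{Compression.} By Brownian scaling, the horizon may be multiplied by any $c>0$ without changing the rule. A coefficient $\varepsilon z+\sigma^0(x,y)$ becomes $\varepsilon z+c^{-1/2}\sigma^0(x,y)$.

\emph{Mixing.} Take models with a common horizon, common bounds in (H1) and rules $g_k$, and take a probability vector $(w_k)$. Put $\sigma=0$ on $[0,1]$, select an index with law $(w_k)$ as a function of $W(1)$, and run the selected model after time $1$. The new rule is $\sum_kw_kg_k$.

\emph{Substitution.} Suppose that, on an event $G$, the terminal field of one model equals the rule of a second model. Prolong the first model by the second on $G$. Off $G$, prolong it by $\sigma=0$ and keep its terminal field. The rule is that of the first model.

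\subsection{A model that rescales its terminal function}

Let $B(t)\triangleq\int_0^t(1-s)^{-1}dW(s)$ for $0\leq t<1$. This is a Brownian motion run with the clock $t/(1-t)$. Let $\ell$ be one plus its local time at zero, so that
\begin{equation}\label{eq:tanaka}
d|B|=\sgn(B)\,dB+d\ell,\qquad B\,d\ell=0,
\end{equation}
where $\sgn(0)=-1$. For $\Lambda\geq1$ define
\[
\tau\triangleq\inf\big\{t:\ \ell(t)=\Lambda\ \text{ or }\ (1+\nu)|B(t)|=\ell(t)\big\},\qquad G\triangleq\{\ell(\tau)=\Lambda\}.
\]
Since $B$ is bounded before $\tau$, we have $\tau<1$ almost surely. On $G$ we have $B(\tau)=0$, because $\ell$ increases only at zeros of $B$. From now on $B$ and $\ell$ are stopped at $\tau$. Put $\varepsilon(t)\triangleq-\sgn(B(t))\one_{\{t<\tau\}}$ and, for a $\kappa$-Lipschitz function $g$,
\[
\Phi_g(x)\triangleq g(x)\,\one_G+\kappa\sgn\big(B(\tau)\big)x\,\one_{G^c}.
\]

\begin{proposition}\label{prop:block}
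The martingale model on $[0,1]$ with $\sigma=\varepsilon(t)z$ and terminal field $\Phi_g$ has the rule $x\mapsto\Lambda^{-\nu}g(\Lambda x)$. Moreover, $P(G)=\Lambda^{-1-\nu}$.
\end{proposition}

\begin{pf}
Consider the bounded processes
\begin{equation}\label{eq:fund}
(X_1,Y_1)\triangleq\big(\ell-|B|,\ B\big),\qquad(X_2,Y_2)\triangleq\big(\nu\ell^{\nu-1}B,\ \ell^\nu-\nu\ell^{\nu-1}|B|\big).
\end{equation}
By \eqref{eq:tanaka},
\[
dX_1=\varepsilon\,dB,\qquad dY_1=dB,\qquad dX_2=\nu\ell^{\nu-1}dB,\qquad dY_2=\varepsilon\nu\ell^{\nu-1}dB .
\]
Thus all four are martingales, and $dX_i=\varepsilon\,dY_i$ for $i=1,2$. The two pairs start at $(1,0)$ and $(0,1)$. On $G$ they end at $(\Lambda,0)$ and $(0,\Lambda^\nu)$.

Off $G$ we have $\ell=(1+\nu)|B|$ at time $\tau$. There the pairs end at $(\nu|B|,B)$ and $\ell^{\nu-1}(\nu B,|B|)$, and both of these points lie on the line $y=\kappa\sgn(B(\tau))x$. It follows that
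\[
(X,Y)\triangleq x\,(X_1,Y_1)+\Lambda^{-\nu}g(\Lambda x)\,(X_2,Y_2)
\]
satisfies the dynamics, $X(0)=x$ and $Y(1)=\Phi_g(X(1))$. This identifies the rule.

Finally, $\langle X_1,Y_2\rangle=\langle X_2,Y_1\rangle$, so $X_1Y_2-X_2Y_1$ is a bounded martingale. It starts at $1$ and ends at $\Lambda^{1+\nu}\one_G$, which gives $P(G)$.
\end{pf}

For instance, mixing these models with $g=\kappa\sin$ and $\Lambda=2^k$ produces the Weierstrass-type rule $\kappa\sum_kw_k2^{-k/\kappa}\sin(2^kx)$. A decomposition into frequencies gives the general statement.

\begin{theorem}\label{thm:univ}
Let $0<\kappa<1$, $r>1/\kappa$ and $T>0$. There is $c>0$ such that every $g\in\Cc^r(\R)$ with $[g]_r\leq c$ is the rule of a martingale model on $[0,T]$ with a uniformly smooth terminal field and with $\sigma=\varepsilon(t)z$, where $\varepsilon(t)\in\{-1,0,1\}$.
\end{theorem}

\begin{pf}
Let $\chi$ be a real Schwartz function whose Fourier transform equals $1$ near the origin, and put $\chi_k(x)\triangleq2^k\chi(2^kx)$. Then $g=\sum_{k\geq0}g_k$, where $g_0\triangleq g*\chi$ and $g_k\triangleq g*(\chi_k-\chi_{k-1})$ for $k\geq1$.

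All moments of $\chi_k-\chi_{k-1}$ and of its derivatives vanish. Subtracting a Taylor polynomial of $g$ in the convolution therefore gives
\[
\sup|g_k^{(i)}|\leq C_i[g]_r\,2^{k(i-r)},\qquad k\geq1,\ i\geq0 .
\]
The same bound holds for $k=0$ and $i\geq1$, since $g_0^{(i)}=g'*\chi^{(i-1)}$. Define
\[
w_k\triangleq(1-2^{\nu-r})\,2^{k(\nu-r)},\qquad\psi_k(x)\triangleq w_k^{-1}2^{k\nu}g_k(2^{-k}x).
\]
Then $(w_k)$ is a probability vector and the numbers $\psi_k(0)$ are bounded. Also $\sup|\psi_k^{(i)}|\leq C_i'[g]_r$ for $i\geq1$, uniformly in $k$. If $c\leq\kappa/C_1'$, every $\psi_k$ is $\kappa$-Lipschitz.

By Proposition \ref{prop:block}, the model with $\Lambda=2^k$ and terminal field $\Phi_{\psi_k}$ has the rule $g_k/w_k$. We mix these models with the weights $w_k$ and compress to $[0,T]$.
\end{pf}

\subsection{Failure at the critical exponent}

Proposition \ref{prop:block} produces an oscillation of frequency $\Lambda$ with amplitude of order $\Lambda^{-\nu}$, which is still compatible with the class $\Cc^\nu$. We now show that bounded terms in $x$ and $y$ can raise this amplitude by an unbounded factor. For a bounded open interval $I$ and an integer $k\geq1$, put
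\[
S_{I,k}(g)\triangleq\sup_{0<h\leq1}h^{-\nu}\int_I|\Delta_h^kg(x)|\,dx .
\]

\begin{theorem}\label{thm:end}
Let $0<\kappa<1$ and $T>0$. There is a martingale model on $[0,T]$ with the following properties.

(i) $\sigma=a_1(t)x+a_2(t)y+a_3(t)z$, where the $a_i$ are bounded, adapted and continuous, $a_i(0)=0$, and $|a_3|\leq1$.

(ii) For almost every $\omega$, the terminal field is one of the functions $\kappa x$, $-\kappa x$, $\kappa\sin x$.

(iii) The rule $g$ satisfies $S_{I,k}(g)=\infty$ for all $I$ and $k$. In particular, $g$ is of class $\Cc^{1/\kappa}$ on no interval.
\end{theorem}

\begin{pf}
\emph{Step 1: a tilted model.} Take $\Lambda=2$ in \eqref{eq:fund}. Put $Z_1(t)\triangleq(1-t)^{-1}\one_{\{t<\tau\}}$ and $\Theta_1\triangleq(X_1,Y_1,Z_1)$. The definition of $\tau$ gives $X_1\geq1/2$ and $|Y_1|\leq\kappa X_1$. For $0<\beta\leq1$ with $\kappa(1+2\beta)<1$, let
\[
\sigma(t,x,y,z)\triangleq\varepsilon(t)z+\beta\,\one_{\{t<\tau\wedge\frac12\}}\Big(y-\frac{Y_1(t)}{X_1(t)}\,x\Big).
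\]
The added term vanishes along $\Theta_1$, so $\Theta_1$ still satisfies the dynamics. For a bounded $\kappa$-Lipschitz function $g$, let $\mathcal T_\beta g$ be the rule of this model with terminal field $\Phi_g$, and let $\Theta$ be its solution started at $x$.

Put $D\triangleq X_1Y-Y_1X$ and $J(t)\triangleq\int_0^{t\wedge1/2}(Z_1/X_1)\,ds$, so that $0<J(1)\leq2$. The finite variation part of $dD$ is
\[
\big[\varepsilon Z_1Z-Z_1\sigma(t,\Theta)\big]dt=-\beta D\,dJ .
\]
Hence $e^{\beta J}D$ is a local martingale. Its supremum is square integrable, so it is a martingale. We have $D(0)=Y(0)$ and $D(1)=2g(X(1))\one_G$, and therefore
\begin{equation}\label{eq:tilt}
\mathcal T_\beta g(x)=2E\big[e^{\beta J(1)}\one_G\,g(X(1))\big].
\end{equation}
In particular $\mathcal T_\beta g$ is bounded, and it is $\kappa$-Lipschitz by Lemma \ref{lem:scalar}. Since $P(G)=2^{-1-\nu}$, the total weight in \eqref{eq:tilt} satisfies
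\begin{equation}\label{eq:gain}
m_\beta\triangleq2E\big[e^{\beta J(1)}\one_G\big]\geq2^{-\nu}(1+c_0\beta),\qquad c_0\triangleq E[J(1)|G]>0 .
\end{equation}

Next put $\delta\Theta\triangleq\Theta-x\Theta_1$, $a\triangleq\|\delta X(1)\|_2$ and $a'\triangleq\|\delta Y(1)\|_2$. The terminal condition gives $a'\leq\kappa a+\sup|g|$. It\^o's isometry and the martingale property give $a\leq a'+\beta(a'+\kappa a)$. Since $\kappa(1+2\beta)<1$, we obtain
\begin{equation}\label{eq:close}
\big\|\one_G\big(X(1)-2x\big)\big\|_2\leq a\leq C\sup|g|,
\end{equation}
with $C$ independent of $x$ and $g$.
\smallskip

\emph{Step 2: iteration.} Consider a family of $\kappa$-Lipschitz functions $g(x)=\rho\,(\sin(\gamma x)+o(1))$, where $\rho\gamma\to0$ and the error is uniform in $x$. By \eqref{eq:close}, replacing $\sin(\gamma X(1))$ by $\sin(2\gamma x)$ in \eqref{eq:tilt} changes the result by $O(\rho^2\gamma)$. Thus
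\[
\mathcal T_\beta g(x)=m_\beta\,\rho\,\big(\sin(2\gamma x)+o(1)\big),
\]
which is a family of the same kind.

Fix a large integer $N$ and put $\beta=N^{-1/2}$. Start from $g_0(x)=\kappa\Lambda^{-\nu}\sin(\Lambda x)$, and let $\Lambda\to\infty$ with $N$ fixed. Since $\nu>1$, the preceding observation can be applied $N$ times. For large enough $\Lambda$ we obtain
\begin{equation}\label{eq:gN}
\mathcal T_\beta^Ng_0(x)=\rho_N\big(\sin(\gamma_Nx)+e_N(x)\big),\qquad\sup|e_N|\leq\tfrac14,
\end{equation}
where $\gamma_N=2^N\Lambda$ and $\rho_N=\kappa m_\beta^N\Lambda^{-\nu}$. By \eqref{eq:gain},
\begin{equation}\label{eq:blow}
\rho_N\gamma_N^\nu\geq\kappa\big(1+c_0N^{-1/2}\big)^N\longrightarrow\infty\qquad\text{as }N\to\infty .
\end{equation}

By substitution, \eqref{eq:gN} is the rule of a model on $[0,2]$. This model consists of $N$ tilted models, each compressed to length $1/N$, followed by the model of Proposition \ref{prop:block} with $g=\kappa\sin$. Compression multiplies $\beta$ by $\sqrt N$. So the model satisfies (ii), and $\sigma=a_1x+a_2y+a_3z$ with $|a_i|\leq1$, for every $N$.
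\smallskip

\emph{Step 3: continuous coefficients.} Replace each $a_i(t)$ by $\eta^{-1}\int_{(t-\eta)^+}^ta_i(s)ds$. These processes are adapted, continuous, zero at time $0$ and bounded by $1$. They converge to $a_i$ almost everywhere as $\eta\downarrow0$. Let $v^\eta$ be the resulting field. A solution $\Theta$ of the original model solves the new one up to an error $e^\eta$ in $\sigma$, and $e^\eta\to0$ in $L^2(dt\otimes dP)$ by dominated convergence.

Take a partition $(t_i)$ of $[0,2]$ of mesh at most $T_0$, and put $d_i\triangleq\|Y(t_i)-v^\eta(t_i,X(t_i))\|_2$. The last $d_i$ is zero, and stability gives $d_i\leq C(d_{i+1}+\|e^\eta\|_{L^2})$. Hence the rules converge pointwise. They converge locally uniformly too, since all are $\kappa$-Lipschitz.

We may therefore choose a model with continuous coefficients whose rule $g_N$ has the form \eqref{eq:gN}, now with $|e_N|\leq1/2$ on $[-N,N]$. For fixed $I$ and $k$, large $N$ and $h=\pi/\gamma_N$, we then have
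\[
|\Delta_h^kg_N(x)|\geq2^k\rho_N\big(|\sin(\gamma_Nx)|-\tfrac12\big),\qquad x\in I .
\]
The average of $|\sin(\gamma_Nx)|$ over $I$ tends to $2/\pi>1/2$. By \eqref{eq:blow}, $S_{I,k}(g_N)\to\infty$.
\smallskip

\emph{Step 4: mixing.} The probability vectors $w=(w_N)$, indexed by the large integers, form a complete metric space in the $\ell^1$ distance. Each model has the zero solution, so $|g_N(x)|\leq\kappa|x|$. Hence $g_w\triangleq\sum_Nw_Ng_N$ depends continuously on $w$, locally uniformly in $x$. It follows that the sets $\{w:S_{I,k}(g_w)\leq R\}$ are closed.

They also have empty interior. Indeed, if $w$ belongs to one of them and $0<\eta<1$, then
\[
S_{I,k}\big((1-\eta)g_w+\eta g_N\big)\geq\eta\,S_{I,k}(g_N)-R>R
\]
for large $N$, while the corresponding vector is within $2\eta$ of $w$. We apply Baire's theorem over rational intervals $I$ and integers $k,R$. It yields a vector $w$ with $S_{I,k}(g_w)=\infty$ for all $I$ and $k$. Mixing with these weights and compressing to $[0,T]$ gives the required model.

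Finally, write $\nu=j+\alpha$. A function of class $\Cc^\nu$ on an interval satisfies $|\Delta_h^{j+1}g|\leq Ch^\nu$ on a smaller interval, for small $h$. This is incompatible with $S_{I,j+1}(g)=\infty$.
\end{pf}

Combining Theorems \ref{thm:pos} and \ref{thm:end}, we obtain the exact threshold.

\begin{corollary}\label{cor:iff}
Fix the dimensions, the horizon, $r>1$, and constants $L,k_5$ with $\kappa=L\sqrt{k_5}<1$. Consider all systems with uniformly smooth data that satisfy Hypothesis \ref{hyp} with these constants. Their representing fields are all of class $\Cc^r$ in space if and only if $r\kappa<1$. For an integer $k\geq2$, they are all $k$ times continuously differentiable in space if and only if $\kappa<1/k$.
\end{corollary}

\subsection{Diffusion coefficients that are nonlinear in $Z$}

The next result shows that (H3) cannot be omitted from Theorem \ref{thm:pos}, for any $\kappa>0$ and $r>1$.

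\begin{proposition}
Let $g\in C^1(\R)$ have a uniformly continuous derivative with $\sup|g'|<\kappa^2$. Then $g$ is the rule of a martingale model with $\Phi(x)=\pm\kappa x$ and a uniformly smooth coefficient $\sigma(t,z)$.
\end{proposition}

\begin{pf}
Suppose first that $g'$ has a compactly supported Fourier transform and $|g'|\leq\kappa^2$. Put $S(z)\triangleq\kappa^{-1}g(z/\kappa)$. By Bernstein's inequality there is $H>0$ such that $|S^{(i)}|\leq H^{i-1}$ for all $i\geq1$. Let $\eta(t)\triangleq H/(1-t)$, and let $M$ be $\int\eta\,dW$ stopped at the time $\tau<1$ at which it reaches $\pm1$. Define
\[
\sigma(t,z)\triangleq\eta(t)\,S\big(z/\eta(t)\big)\one_{\{t<\tau\}},\qquad\Phi(x)\triangleq\kappa M(1)x .
\]
All derivatives of $\sigma$ in $z$ are bounded by $1$, and $E\int_0^1\sigma(t,0)^2dt=S(0)^2$. Since $M(1)^2=1$, the solution is
\[
X=x+S(\kappa x)M,\qquad Y=\kappa S(\kappa x)+\kappa xM .
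\]
The rule is therefore $\kappa S(\kappa x)=g(x)$.

In general, the Fej\'er means of $g'$ converge uniformly to $g'$ and are bounded by $\sup|g'|$. Telescoping a rapidly convergent sequence of them, we write $g'=\sum_ku_k$, where each $u_k$ has a compactly supported Fourier transform and $\sum_k\sup|u_k|\leq\kappa^2$. We may assume that $g$ is not constant and discard the zero terms. Take $w_k$ proportional to $\sup|u_k|$, and mix the models with rules $g(0)+w_k^{-1}\int_0^xu_k$.
\end{pf}

\section{Infinite Horizon Random FBSDEs And The Semimartingale Property}\label{sec:inf}

\subsection{The infinite horizon case}

We now consider scalar infinite horizon systems with coefficients
\begin{equation}\label{eq:inf}
b=-\mu x,\qquad\sigma=\sigma_0(t)+\sigma_1(t)z,\qquad f=-\mu y+F(t,x).
\end{equation}
Here $\sigma_1^2\leq k_5$ with $k_5>0$, and $F$ is $c_1$-Lipschitz in $x$. The processes $\sigma_0$ and $F(\cdot,0)$ are square integrable and vanish after a fixed time.

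In the notation of \cite{KEY}, these systems have $\mu_1=\mu_2=-\mu$, $k_1=\dots=k_4=c_2=0$ and $\gamma=1$. With the choice $\rho_1=1+c_1$, Hypothesis 3.1 of \cite{KEY} reduces to
\begin{equation}\label{eq:window}
-2\mu+2c_1+c_1^2<\lambda<2\mu-k_5 .
\end{equation}
Under this condition, \cite[Theorem 3.7]{KEY} gives, for each initial point $(t,x)$, a unique solution with $E\int_t^\infty e^{\lambda s}|\Theta(s)|^2ds<\infty$. The associated field is $v(t,x)\triangleq Y(t)$.

\begin{theorem}\label{thm:inf}
Let $0<\kappa<1$, $r>1/\kappa$, $g\in\Cc^r(\R)$ and $\lambda_0>0$. There is a system \eqref{eq:inf}, with $F$ uniformly smooth, that satisfies \eqref{eq:window} for all $|\lambda|\leq\lambda_0$ and has the following properties. Its field is $L$-Lipschitz with $L\sqrt{k_5}=\kappa$, and for some constants $c,t_0>0$,
\begin{equation}\label{eq:vinf}
v(t,x)=c\,e^{\mu t}g\big(e^{\mu t}x-W(t)\big),\qquad0\leq t\leq t_0 .
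\end{equation}
In particular, $v(0,\cdot)=cg$.
\end{theorem}

\begin{pf}
Choose $\kappa'\in(1/r,\kappa)$, and then $\eta\in(0,1)$ so small that $\vartheta\triangleq e^{-2\eta}-e^{-2/\eta}\geq\kappa'/\kappa$. For $\mu>0$ put
\[
a\triangleq(2\kappa\mu)^{-1/2},\qquad t_1\triangleq\eta/\mu,\qquad t_2\triangleq1/(\eta\mu),\qquad t_0\triangleq t_1/2 .
\]
Theorem \ref{thm:univ}, applied with $\kappa'$, realizes a positive multiple $c'g$ by a model on $[t_0,t_1]$. Replace $x$ by $x-W(t_0)$ in its terminal field, and precede it by the diffusion coefficient $1$ on $[0,t_0]$. We obtain a martingale model $(\bar\sigma,\bar\Phi)$ on $[0,t_1]$. Its field $\bar v$ is $\kappa'$-Lipschitz and equals $c'g(x-W(t))$ for $t\leq t_0$. Now define
\begin{align*}
\sigma(t,z)&\triangleq e^{-\mu t}\,\bar\sigma\big(t,a^{-1}e^{-\mu t}z\big)\one_{[0,t_1)}(t),\\
F(t,x)&\triangleq2\mu a\vartheta^{-1}e^{-\mu t}\,\bar\Phi(e^{\mu t}x)\,\one_{[t_1,t_2]}(t).
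\end{align*}
The field $F$ is uniformly smooth, and we may take $k_5=a^{-2}=2\kappa\mu$ and $c_1=2\mu a\kappa=\sqrt{2\kappa\mu}$. Condition \eqref{eq:window} becomes
\[
-2(1-\kappa)\mu+2\sqrt{2\kappa\mu}<\lambda<2(1-\kappa)\mu,
\]
and this covers $[-\lambda_0,\lambda_0]$ when $\mu$ is large.

In the variables $\bar X=e^{\mu t}X$ and $(\bar Y,\bar Z)=a^{-1}e^{-\mu t}(Y,Z)$, the dynamics on $[0,t_1]$ are those of the martingale model. After $t_1$, the process $\bar X$ is constant and
\[
d\bar Y=-2\mu\vartheta^{-1}e^{-2\mu t}\,\bar\Phi(\bar X)\one_{[t_1,t_2]}(t)\,dt+\bar Z\,dW .
\]
This equation is solved by $\bar Z=0$ and $\bar Y(t)=\bar v(t,\bar X)$, where we extend $\bar v$ by
\[
\bar v(t,x)\triangleq\vartheta^{-1}\big(e^{-2\mu t}-e^{-2\mu t_2}\big)^+\,\bar\Phi(x),\qquad t\geq t_1 .
\]
The two definitions of $\bar v$ agree at $t_1$. For the resulting solution, $Y$ and $Z$ vanish after $t_2$ and $X$ decays like $e^{-\mu t}$. It therefore has the required integrability, and by uniqueness
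\[
v(t,x)=ae^{\mu t}\,\bar v(t,e^{\mu t}x).
\]
This proves \eqref{eq:vinf}. The Lipschitz constant of $v(t,\cdot)$ is at most $ae^{2\eta}\kappa'$ before $t_1$, and at most $a\kappa'/\vartheta$ afterwards. Both numbers are at most $L\triangleq a\kappa$.
\end{pf}

\subsection{Representing fields without a semimartingale decomposition}

We need a local form of a theorem of \c{C}inlar, Jacod, Protter and Sharpe \cite{CJPS}, which we prove directly.

\begin{lemma}\label{lem:semi}
Let $g$ be Lipschitz, $x\in\R$ and $t_0>0$. If $U(t)\triangleq g(x-W(t))$ is a semimartingale on $[0,t_0]$, then the distribution $g''$ is a finite signed measure near $x$.
\end{lemma}

\begin{pf}
Choose a stopping time $0<\tau\leq t_0$ up to which the martingale part of $U$, and the total variation $V$ of its other part, are bounded. Let $P_h$ be the heat semigroup, so that
\[
(P_hg-g)(x-W(t))=E[U(t+h)-U(t)|\F(t)].
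\]
Splitting the increment at $(t+h)\wedge\tau$, we find
\begin{align*}
E\big[\one_{\{t<\tau\}}|P_hg-g|(x-W(t))\big]&\leq E\big[V((t+h)\wedge\tau)-V(t\wedge\tau)\big]\\
&\quad+C\sqrt h\,P(t<\tau<t+h).
\end{align*}
We integrate over $t\geq0$ and use the occupation formula. For $h\leq1$ this gives
\[
\int_\R|P_hg-g|(x-y)\,\pi(y)\,dy\leq Ch,
\]
where $\pi(y)$ is the expected local time of $W$ at $y$ up to $\tau$.

By Tanaka's formula, $\pi(y)=E|W(\tau)-y|-|y|\geq E|W(\tau)|-2|y|$. Since $EW(\tau)^2=E\tau>0$, this is bounded away from zero near $y=0$. Thus $(P_hg-g)/h$ is bounded in $L^1$ near $x$. It converges to $g''/2$ in distributions, and the claim follows.
\end{pf}

\begin{theorem}\label{thm:semi}
(i) For $1/2\leq\kappa<1$ there is a scalar finite horizon system satisfying Hypothesis \ref{hyp}, with uniformly smooth data and coefficients continuous in time, such that $v(\cdot,x)$ is a semimartingale for no $x$.

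(ii) For $1/3<\kappa<1$, the infinite horizon system of Theorem \ref{thm:inf} can be chosen so that $v(0,\cdot)$ is of class $C^3$ on no interval. For $1/2<\kappa<1$, it can be chosen so that, in addition, $v(\cdot,x)$ is a semimartingale for no $x$.
\end{theorem}

\begin{pf}
(i) On $[0,1]$ take $b=f=0$ and $\sigma=\sigma_0(t)\triangleq\min\{1,2-2t\}$. After time $1$, run the model of Theorem \ref{thm:end}, with $x$ replaced by $x-\int_0^1\sigma_0\,dW$ in its data. Then $v(t,x)=g(x-W(t))$ for $t\leq1/2$, where $g$ is the rule of that model.

If $v(\cdot,x)$ were a semimartingale, Lemma \ref{lem:semi} would give $\int_I|\Delta_h^2g|\leq Ch^2$ on some interval $I$. Since $\nu\leq2$, this contradicts $S_{I,2}(g)=\infty$.

(ii) Choose a noninteger $r\in(1/\kappa,3)$, with $r<2$ if $\kappa>1/2$. Take $g(x)=\sum_{k\geq0}2^{-kr}\sin(2^kx)$. Then $g\in\Cc^r$, and its derivative of order $\lfloor r\rfloor$ is a nowhere differentiable Weierstrass function. This proves the first claim.

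If $r<2$, then $g'$ has bounded variation on no interval. On $[0,t_0]$ we can write $e^{\mu t}x-W(t)=x-\tilde W(t)$, where $\tilde W$ is a Brownian motion under an equivalent measure. Such a change of measure preserves semimartingales, so \eqref{eq:vinf} and Lemma \ref{lem:semi} prove the second claim.
\end{pf}

\section{Conclusion}

For finite horizon FBSDEs with uniformly smooth random data that are affine in $Z$, a Lipschitz representing field with $\kappa<1$ has every order of smoothness below $1/\kappa$. For $\kappa>0$, it need not have smoothness $1/\kappa$. When $k_5=0$, as in the expectations models of \cite{KEY}, such a field is infinitely differentiable in space. When $k_5>0$, the third derivative required of a classical solution is guaranteed exactly for $\kappa<1/3$, and the semimartingale decomposition required of a stochastic viscosity solution can fail for every $\kappa\geq1/2$. Both obstructions persist on the infinite horizon under Hypothesis 3.1 of \cite{KEY}, for $\kappa>1/3$ and $\kappa>1/2$ respectively.

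Two questions are left open. Theorem \ref{thm:pos} concerns regularity in space only, and we have not shown that $\kappa<1/2$ ensures a semimartingale decomposition. Also, its constant depends on the horizon. On the infinite horizon we have thus proved that $1/\kappa$ is an upper limit for the guaranteed smoothness, but not that this limit is attained.

\end{document}
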